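# Understanding the Data Cost of Transferable Adversarial Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer attacker never sees the target model and must work from its own data. Existing theory for model ensemble attack bounds the gap to the most transferable example. It does not say how well that example transfers, or how much data it takes to find it. We answer both questions in the minimax sense, for every noise-free classification problem and every threat model on $b$-bit inputs. If the target is trained on $n$ examples, an attacker with $(1+\varepsilon)n$ independent examples can force, up to $\varepsilon$, the minimax white-box error at sample size $O_\varepsilon(n\log^2 b)$. The attack makes no queries and works against all learning algorithms at once. When the algorithm is known, a model ensemble attack achieves essentially the same guarantee. The threshold is sharp: on a family of $\ell_\infty$ problems, the guaranteed success rate tends to $1/2$ with $(1+\eta)n$ examples and to $0$ with $(1-\eta)n$. Finally, at equal sample sizes, an attacker with unlimited data can guarantee exactly a $1/e$ fraction of the white-box error.

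## 1 Introduction

Adversarial examples built on one model often fool another (Szegedy et al., 2013), and attacking an ensemble of surrogates makes this much more reliable (Liu et al., 2017; Dong et al., 2018). Yao et al. (2025) gave a learning-theoretic account of such attacks. They define the population risk $L_P$ of an example as its expected loss on a random model. They then bound the *transferability error*, the gap between the largest attainable population risk and the risk that the ensemble attains.

That account leaves two things open. First, the largest population risk enters as a constant, so a small transferability error is consistent with nothing transferring at all. Second, the surrogates are assumed to have the same distribution as the target, whereas a real attacker has only a finite dataset of its own. This leads to a basic question: *how much data does an attacker need before it can do without access to the target?*

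We compare three minimax errors, corresponding to a white-box attacker, a transfer attacker with unlimited data, and a transfer attacker with $m$ examples. We obtain three results.

1. ***Slightly more data than the target suffices*** (Theorem 4.1). Whenever white-box robust learning is statistically hard, one transfer attack with $(1+\varepsilon)n$ examples exhibits this hardness against every learner.
2. ***Slightly less data can be useless*** (Theorem 4.3). There are $\ell_\infty$ problems on which the guaranteed success rate jumps from $0$ to $1/2$ at $m/n=1$.
3. ***Unlimited data guarantees a $1/e$ fraction of the white-box error, and no more*** (Theorem 4.4).

The main difficulty is that a single training example unknown to the attacker can expose a forged input. The attacker may therefore need to know almost the whole distribution, while a target with nearly as much data must remain unable to learn it. We construct such distributions inside an arbitrary hard problem by treating the target as the eavesdropper of a wiretap channel.

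## 2 Related Work

### 2.1 Transfer Attack with Limited Knowledge

Most attack algorithms are evaluated with surrogates trained on the target's own dataset. Liu et al. (2024) measure how transfer scales with the number of surrogates. Richards et al. (2021) vary the overlap between the attacker's data and the target's data experimentally. We study the size of the attacker's dataset, and allow it any number of surrogates.

### 2.2 Theory of Transferability and Robust Learning

Tramèr et al. (2017) and Fawzi et al. (2018) prove that shared perturbations exist under assumptions on the data distribution. Bose et al. (2020) attack a whole model class through a game on a given distribution. For a known distribution, the optimal adversarial error is characterized by a matching between the classes (Bhagoji et al., 2019; Pydi & Jog, 2020). Głuch et al. (2024) study transferable attacks under computational constraints. In our setting a perfectly robust classifier always exists, and both sides are limited by data.

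Montasser et al. (2022) characterize white-box robust learnability by a leave-one-out construction. The closest work to ours is Montasser (2026). His analysis of bagging contains a leave-one-out inequality that converts a bound on the largest population risk into a white-box bound, at the cost of a factor $e$. The lower bound in Theorem 4.4 is essentially that inequality, and our contribution there is its optimality. The inequality concerns an attacker who knows the distribution exactly. To our knowledge, no general guarantee or threshold was known for an attacker with a finite sample.

Our main proof adapts the pinning method of Montanari (2008) and Raghavendra & Tan (2012), which Blanc & Valiant (2025) applied to training-time adversaries. It also uses random coding for wiretap channels (Wyner, 1975; Han & Verdú, 1993).

## 3 Key Definitions: White-box Error, Transfer Error, and Data Budget

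### 3.1 Problems and Learners

Let $\mathcal X$ be an input space with $|\mathcal X|\le 2^b$, where $b\ge2$, and let $\mathcal Z=\mathcal X\times\{0,1\}$. Each input $x$ has a perturbation set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. Two examples *conflict* if their labels differ and their perturbation sets intersect.

**Definition 3.1 (Problem).** A problem consists of $\mathcal X$, $\mathcal U$ and a family $\mathcal K$ of conflict-free subsets of $\mathcal Z$ that is closed under taking subsets. A *task* is any distribution $D$ whose support belongs to $\mathcal K$.

This includes realizable robust PAC learning of any hypothesis class: let $\mathcal K$ contain the sets on which some hypothesis is robustly correct.

A *learner* $A$ is a randomized map from a training set $S\sim D^n$ to an arbitrary classifier $f:\mathcal X\to\{0,1\}$. The test example $z=(x,y)\sim D$ is independent of $S$. Learners and attackers know the problem.

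### 3.2 White-box Error and Transfer Error

**Definition 3.2 (White-box Error).**
$$W(n)=\min_A\max_D\ \Pr\big[\exists u\in\mathcal U(x): f(u)\ne y\big].$$

Following Yao et al. (2025), the population risk of a perturbed input $u$ is $L_P(u)=\Pr_f[f(u)\ne y]$. Here the randomness of $f$ includes its training set.

**Definition 3.3 (Transfer Error with Unlimited Data).**
$$T(n,\infty)=\min_A\max_D\ \mathbb E_{z}\max_{u\in\mathcal U(x)}L_P(u).$$

This is the minimax value of the constant in their decomposition.

### 3.3 Attack with a Data Budget

An *$m$-sample attack* $B$ is a randomized map from $(S',z)$ to a point $u\in\mathcal U(x)$, where $S'\sim D^m$ is independent of $S$ and $z$. It is not given $D$, $A$, $S$ or $f$.

**Definition 3.4 (Transfer Error with a Data Budget).**
$$T(n,m)=\max_B\min_A\max_D\ \Pr\big[f(B(S',z))\ne y\big].$$

The attack is chosen first, so it must succeed even against learners designed to resist it. Two applications of the minimax theorem also give
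$$T(n,m)=\max_\Pi\min_A\max_B\ \Pr_{D\sim\Pi}\big[f(B(S',z))\ne y\big],$$
where $\Pi$ ranges over priors on tasks. Under a common worst-case prior, it therefore makes no difference whether the attacker knows the learner.

Clearly $T(n,m)\le T(n,\infty)\le W(n)\le 1/2$. Also, $W(n)$ is nonincreasing in $n$, and $T(n,m)$ is nondecreasing in $m$.

## 4 Theoretically Match White-box Attack

### 4.1 Lower Bound of Transfer Error

Our main result holds for every problem. The proof is in Appendix B.

**Theorem 4.1 (Slightly More Data Suffices).** *There is an absolute constant $C$ such that the following holds for every problem and every $\varepsilon\in(0,1)$. Put $\ell=\ln(b/\varepsilon)$ and suppose that*
$$n\ge C\ell^4/\varepsilon^5,\qquad M\ge Cn\ell^2/\varepsilon^5 .$$
*Then there are a finitely supported prior $\Pi$ on tasks and a $\lceil(1+\varepsilon)n\rceil$-sample attack under which every $n$-sample learner errs with probability at least $W(M)-\varepsilon$. In particular,*
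$$T\big(n,\lceil(1+\varepsilon)n\rceil\big)\ \ge\ W(M)-\varepsilon .$$

*Remark 1.* There is no assumption on the architecture, smoothness or capacity of the target. The input dimension enters only through $\log b$.

*Remark 2.* Like a PAC lower bound, the theorem concerns worst-case tasks. It does not assert transfer on each fixed dataset, and the attack need not be computationally efficient.

Read from the defender's side, the theorem says that ***resisting transfer attack is nearly as hard as resisting white-box attack***. If every attack with $(1+\varepsilon)n$ examples can be held to error $\rho$, then $O_\varepsilon(n\log^2b)$ examples suffice for white-box error $\rho+\varepsilon$.

**Proof idea.** White-box hardness yields a pool of examples in which a test example can be exchanged for a conflicting twin. Producing the twin requires knowing the pool, which is far larger than the attacker's sample. We publish some examples and discard unusually surprising ones. After this, each further sample carries nearly the same amount $\kappa$ of information about the pool. The target receives about $n\kappa$, even after seeing the attacked input, while the attacker receives about $(1+\varepsilon)n\kappa$. We then thin the prior at a rate between these two values. The attacker can decode the pool, and the law of the target's observations barely changes.

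### 4.2 Model Ensemble Attack Attains the Bound

Suppose that the attacker knows the learner $A$. It draws tasks $D_1,\dots,D_N$ independently from the posterior of $\Pi$ given $(S',z)$. It trains each surrogate $f_i$ by running $A$ on $n$ synthetic examples from $D_i$. It then maximizes the usual ensemble objective
$$L_E(u)=\frac1N\sum_{i=1}^N\mathbf 1[f_i(u)\ne y],\qquad u\in\mathcal U(x).$$

**Corollary 4.2.** *In the setting of Theorem 4.1, if $N\ge b/\varepsilon^2$, this attack succeeds with probability at least $W(M)-2\varepsilon$.*

The proof is in Appendix C. All the surrogates come from one dataset of $\lceil(1+\varepsilon)n\rceil$ real examples, together with the test example.

### 4.3 A Sharp Threshold at Equal Data

The leading constant $1$ in the attacker's budget cannot be lowered, even if we settle for an arbitrarily small constant success rate. The proof is in Appendix D.

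**Theorem 4.3 (Slightly Less Data Can Be Useless).** *There is a sequence of problems indexed by $n$, with $\ell_\infty$ perturbations in dimension $O(n^{1/5})$, such that for every fixed $\eta\in(0,1)$,*
$$T\big(n,\lfloor(1-\eta)n\rfloor\big)\to0\qquad\text{and}\qquad T\big(n,\lceil(1+\eta)n\rceil\big)\to\tfrac12 .$$
*Moreover, $W(M)\to1/2$ whenever $M=o(n^{1.05})$.*

In these problems, a perturbation escapes detection only if it correctly predicts the labels of other examples. A successful attack is therefore itself a learning algorithm. A target with more data can run that algorithm for its own benefit.

### 4.4 The Limit of Unlimited Data

Theorem 4.1 uses the white-box error at a sample size larger than $n$. Some increase is unavoidable, however much data the attacker has. The proof is in Appendix E.

**Theorem 4.4.** *For every problem and all $n,M\ge1$,*
$$T(n,\infty)\ \ge\ \Big(\frac M{M+1}\Big)^{n}W(M).$$
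*For all $n\le M$ and $\gamma>0$, some problem has $W(M)\ge\frac12-\gamma$ and $T(n,\infty)\le\frac12\big(\frac M{M+1}\big)^n$.*

Thus $T(n,\infty)\ge W(n)/e$, and ***the constant $1/e$ is optimal***. The same examples show that $M=\Omega(n/\varepsilon)$ is necessary in Theorem 4.1 for small $\varepsilon$.

## 5 Conclusion

For worst-case tasks, the data cost of transferable attack is the size of the target's own training set. Above this threshold, a query-free attack attains the minimax white-box error, up to a polylogarithmic change in sample size. Below it, every attack can fail. We do not know whether the factor $\log^2b$ can be removed, or for which problems the attack can be made efficient.

## A Preliminary

For each conflicting pair, fix a point $c(z,z')=c(z',z)$ that lies in both perturbation sets. Set $c(z,z)=x$ for $z=(x,y)$.

**Lemma A.1 (Twins).** *For every $M$ there are a random tuple $\omega=(Z_0,\dots,Z_M)$, whose entries form a member of $\mathcal K$, and random examples $Z_i'$ such that for each $i$:*

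1. *exchanging $Z_i$ and $Z_i'$ preserves the law of $(\omega,Z_i')$;*
2. *$Z_i'$ equals $Z_i$ or conflicts with it, and a conflict has probability at least $2W(M)$.*

*Proof.* By the minimax theorem, there is a prior under which every $M$-sample learner has average white-box error at least $W(M)$. Draw a task from this prior, and then draw $Z_0,\dots,Z_M$ independently from the task.

Let $\nu$ be the conditional law of $Z_i$ given the other entries. Let $\operatorname{cov}(\nu)$ be the least $\nu$-weight of a vertex cover of the conflict graph. The complement of a cover is conflict-free, so some classifier is robustly correct on it. A learner that sees the other entries can output this classifier. Hence $\mathbb E\operatorname{cov}(\nu)\ge W(M)$.

The conflict graph is bipartite. By max-flow min-cut, there are symmetric weights $\gamma(z,z')\ge0$ on conflicting pairs with $\sum_{z'}\gamma(z,z')\le\nu(z)$, whose sum over unordered pairs is $\operatorname{cov}(\nu)$. Add mass on the diagonal to obtain a symmetric coupling of $\nu$ with itself. Use this coupling as the conditional law of $(Z_i,Z_i')$. ∎

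## B Proof of Theorem 4.1

Put $\delta=\varepsilon/11$, $\lambda=\ln(1/\delta)$ and $m=\lceil(1+\varepsilon)n\rceil\le2n$. Let $J$ be the least integer with $2^{J-1}\ge\ln(|\mathcal Z|/\delta)$. The *scales* are $\tau\in\{1,2,4,\dots,2^{J-1}\}$. Set
$$\alpha=\frac\delta J,\qquad K=\Big\lceil\frac{2000J^2}{\varepsilon\delta^3}\Big\rceil,\qquad M=\Big\lceil\frac{Km}\delta\Big\rceil,\qquad L=\frac M{1-\delta}.$$
Then $J,\lambda=O(\ell)$ and $M=O(n\ell^2/\varepsilon^5)$. Since $W$ is nonincreasing, it suffices to treat this $M$. We may assume $W(M)>\varepsilon$. For large $C$, the hypothesis on $n$ gives
$$\lambda\sqrt{2n/\delta}+2/\delta+\ln(JL)+2\lambda\le\varepsilon\alpha n/40.\tag{1}$$

We use the function
$$d(p',p)=p'\ln\frac{p'}p-p'+p=(p'-p)^2\int_0^1\frac{(1-s)\,ds}{(1-s)p+sp'}.$$
Summed over two probability vectors, it gives their KL divergence. It is homogeneous, and it is subadditive by the log-sum inequality. The integral shows that
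$$\frac{(p'-p)^2}{2\max(p,p')}\le d(p',p)\le\frac{(p'-p)^2}p.\tag{2}$$
We also have
$$d(p',p)\le4\,d(p'+a,p+a)\qquad\text{whenever }0<a\le p.\tag{3}$$
For $p'\ge p$, this holds because adding $a$ at most doubles the denominator in the integral. For $p'<p$, it follows from (2).

### B.1 A Hidden Pool

Take $\omega$ from Lemma A.1. Call an index $i\ge1$ *active* if $Z_i$ occurs exactly once in $\omega$, and let $\Omega=\{Z_i:i\text{ active}\}$.

A *pool sample* is generated as follows. Independently of $\omega$, draw an index that equals $0$ with probability $\delta$ and equals each $i\in\{1,\dots,M\}$ with probability $1/L$. Return $Z_i$ if the index $i$ is active, and return $Z_0$ otherwise.

Suppose that $Z_i$ and $Z_i'$ conflict. Each forms a conflict-free set with the other entries, so neither occurs among those entries. Exchanging them therefore preserves the set of active indices. It also preserves every pool sample whose index is not $i$.

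### B.2 Publishing Samples to Reduce Dependence

Let $\mathcal F_k$ be generated by $Z_0$ and the values of the first $k$ pool samples. Put $\pi_k(z)=\Pr[z\in\Omega\mid\mathcal F_k]$, which is a martingale in $k$.

For a scale $\tau$, write $a=e^{-\tau}$ and $\psi_\tau(p)=(p+a)\ln(1+p/a)-p$. This function is convex, and $0\le\psi_\tau(p)\le2\tau p$ on $[0,1]$. Since $\sum_z\pi_k(z)\le L$, the potential
$$\Phi_k=\sum_\tau\frac1{\tau L}\,\mathbb E\sum_z\psi_\tau(\pi_k(z))$$
is nondecreasing and lies in $[0,2J]$. Choose $r\in\{0,m,\dots,(K-1)m\}$ with $\Phi_{r+m}-\Phi_r\le2J/K$. We call $Z_0$ and the first $r$ samples *published*.

Write $\pi=\pi_r$ and $G_\tau=\{z:\pi(z)\ge e^{-\tau}\}$. We have
$$\psi_\tau(p')-\psi_\tau(p)-\psi_\tau'(p)(p'-p)=d(p'+a,p+a).$$
The linear term has mean zero along the martingale, so (3) gives
$$\sum_\tau\frac1{\tau L}\,\mathbb E\sum_{z\in G_\tau}d(\pi_{r+m}(z),\pi(z))\le\frac{8J}K.\tag{4}$$

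To *truncate* a pool sample at scale $\tau$, replace it by $Z_0$ if it lies outside $G_\tau$. The resulting law $D^\tau$ has mass $1/L$ on each point of $\Omega\cap G_\tau$ and mass at least $\delta$ on $Z_0$. It is a task. Define
$$q^\tau=\mathbb E[D^\tau\mid\mathcal F_r],\qquad \tilde q^\tau=\mathbb E[D^\tau\mid\mathcal F_{r+m}],\qquad P^\tau=\mathbb E[(D^\tau)^m\mid\mathcal F_r].$$

The points of $G_\tau$ contribute $e_\tau=\frac1L\sum_{z\in G_\tau}d(\pi_{r+m}(z),\pi(z))$ to $\mathrm{KL}(\tilde q^\tau\|q^\tau)$. By (2) and subadditivity, the point $Z_0$ contributes at most
$$\big(\tilde q^\tau(G_\tau)-q^\tau(G_\tau)\big)^2/\delta\le2e_\tau/\delta.$$
Hence $\mathrm{KL}(\tilde q^\tau\|q^\tau)\le3e_\tau/\delta$.

Given $\mathcal F_r$, the truncations of samples $r+1,\dots,r+m$ have law $P^\tau$. The conditional law of each, given $\mathcal F_r$ and the earlier ones, is a conditional expectation of $\tilde q^\tau$. The chain rule, convexity of KL and (4) now give
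$$\sum_\tau\frac1\tau\,\mathbb E\,\mathrm{KL}\big(P^\tau\,\|\,(q^\tau)^m\big)\le\frac{24mJ}{\delta K}.$$

Draw $m$ fresh pool samples, and let $\Lambda_\tau$ be the value of $\ln\big(P^\tau/(q^\tau)^m\big)$ at their truncation. The expected positive part of a log-likelihood ratio is at most the KL divergence plus $1$. Also, $\sum_\tau1/\tau\le2$. By Markov's inequality, except with probability $\delta$, every scale satisfies
$$\Lambda_\tau\le\tau\Big(\frac{48nJ}{\delta^2K}+\frac2\delta\Big)\le\tau\Big(\frac{\varepsilon\alpha n}{40}+\frac2\delta\Big).\tag{5}$$

### B.3 Choosing a Scale That Hides the Label

Let $s(z)=\ln(1/\pi(z))$, and define the bands $H_\tau=\{z:\tau/2\le s(z)<\tau\}$. Draw $\vartheta$ uniformly from $[\alpha,2\alpha]$, independently of everything else. Let $\tau^*$ be the largest scale with $|\Omega\cap H_\tau|/L\ge\vartheta$. If there is none, set $\tau^*=0$ and $G_0=\emptyset$. The *public information* $\Xi$ consists of the published examples, $\vartheta$ and $\tau^*$.

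Generate $S$, $S'$ and $z$ from $n$, $m$ and one fresh pool samples, all truncated at scale $\tau^*$. Given $(\Xi,\omega)$, these are independent draws from $D^{\tau^*}$. Let $I$ be the index of the test sample. Put $z'=Z_I'$ if $z\ne Z_0$, and $z'=z$ otherwise.

The *ideal attack* outputs $c(z,z')$. It can be run from $\omega$ and $z$, because any $z\ne Z_0$ determines its index.

Exchanging $Z_I$ and $Z_I'$ preserves the law of this experiment. Let $E_0$ be the event that $I\ge1$, that $Z_I$ and $Z_I'$ conflict, and that $I$ is not among the $r+n$ published and training indices. Since $(r+n)/L\le\delta$, we have $\Pr[E_0]\ge2W(M)-2\delta$. On $E_0$, the exchange preserves $\pi$ and the bands. We remove two kinds of outcomes from $E_0$.

- **The exchange changes $\tau^*$.** At most two band counts change, each by one. By the choice of $\vartheta$, this has probability at most $2/(\alpha L)\le\delta$.
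- **Before or after the exchange, $s(Z_I)\ge\max(\tau^*,1/2)$.** The bands above $\tau^*$ have total pool mass at most $2\alpha J=2\delta$. Points of $\Omega$ with $s\ge2^{J-1}$ have expected mass at most $|\mathcal Z|e^{-2^{J-1}}\le\delta$. By symmetry, this removes probability at most $6\delta$.

The remaining event $E$ is invariant under the exchange, and $\Pr[E]\ge2W(M)-9\delta$.

Conflicting examples cannot both belong to $\Omega$, so $\pi(Z_I)+\pi(Z_I')\le1$. One of them therefore has $s\ge\ln2>1/2$. It follows that on $E$ we have $\tau^*\ge1$ and $z,z'\in G_{\tau^*}$.

On $E$, the exchange preserves $(\Xi,S,c(z,z'))$ and flips the label. Thus every prediction rule $g$ satisfies
$$\Pr\big[E,\ g(\Xi,S,c(z,z'))\ne y\big]\ge W(M)-5\delta.\tag{6}$$

### B.4 The Information Gap

Fix $\Xi=\xi$ with $\tau=\tau^*\ge1$. Write $D_\omega=D^\tau$, $q=q^\tau$ and $w=\ln(D_\omega/q)$. On $\Omega\cap G_\tau$ we have $w=s\in[0,\tau]$, and $|w(Z_0)|\le\lambda$. Hence $|w|\le\tau\lambda$ on the support of $D_\omega$.

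Let $\kappa=\mathrm{KL}(D_\omega\|q)$, which is the mean of $w$. For $s\ge1/2$ we have $s-1+e^{-s}\ge s/5$. Keeping only the terms from $\Omega\cap H_\tau$ gives
$$\kappa\ge\frac1L\sum_{z\in\Omega\cap H_\tau}\big(s(z)-1+e^{-s(z)}\big)\ge\frac{\alpha\tau}{10}.$$
Define the rate $t(\omega)=(1+\varepsilon/2)n\kappa$. Then
$$t(\omega)-n\kappa\ge\varepsilon\alpha n\tau/20,\qquad m\kappa-t(\omega)\ge\varepsilon\alpha n\tau/20.\tag{7}$$

**The target is below the rate.** Write $o=(S,z,z')$ and $R(o)=q^n(S)q(z)q(z')$. Call $(\omega,o)$ *typical* if $z$ and $z'$ conflict, both lie in $G_\tau$, and
$$\Pr[o\mid\xi,\omega]\le\delta^2e^{t(\omega)}R(o).\tag{8}$$
For $z,z'\in G_\tau$, we have $\Pr[o\mid\xi,\omega]\le D_\omega^n(S)/L$ and $q(z)q(z')\ge e^{-2\tau}/L^2$. Therefore
$$\ln\frac{\Pr[o\mid\xi,\omega]}{R(o)}\le\sum_{j=1}^n w(S_j)+2\tau+\ln L.$$
By Chebyshev's inequality, the sum is at most $n\kappa+\tau\lambda\sqrt{n/\delta}$ except with probability $\delta$. In that case (1) and (7) imply (8). Together with (6), this shows that every rule $g$ satisfies
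$$\Pr\big[\tau^*\ge1,\ (\omega,o)\text{ typical},\ g(\Xi,S,c(z,z'))\ne y\big]\ge W(M)-6\delta.\tag{9}$$

**The attacker is above the rate.** Say that $\omega$ *explains* $S'$ if
$$D_\omega^m(S')\ge\delta^{-1}e^{t(\omega)}\Pr[S'\mid\xi].\tag{10}$$
We have $\Pr[S'\mid\xi]\le P^\tau(S')/\Pr[\tau^*=\tau\mid\mathcal F_r,\vartheta]$. There are $J$ scales, so the denominator is at least $\delta/J$ except on an event of probability at most $\delta$. Chebyshev's inequality gives $\sum_j w(S_j')\ge m\kappa-\tau\lambda\sqrt{2n/\delta}$ except with probability $\delta$. Outside these two events,
$$\ln\frac{D_\omega^m(S')}{\Pr[S'\mid\xi]}\ge m\kappa-\tau\lambda\sqrt{2n/\delta}-\Lambda_\tau-\ln\frac J\delta .$$
When (5) also holds, (1) and (7) show that the right side is at least $t(\omega)+\lambda$. Hence
$$\Pr\big[\tau^*\ge1,\ \omega\text{ does not explain }S'\big]\le3\delta.\tag{11}$$

### B.5 Thinning the Prior

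For $\xi$ with $\tau^*\ge1$, let $\mu$ be the conditional law of $\omega$. Draw independent variables $N_\omega\sim\mathrm{Poisson}(\mu(\omega)e^{t(\omega)})$, and define the random measure
$$\mu'(\omega)=N_\omega e^{-t(\omega)}.$$
Its mean is $\mu$. For $\tau^*=0$, put $\mu'=0$ and take all quantities below to be zero.

The *real attack* has $\xi$ and $(N_\omega)$ built in. It takes the first $\hat\omega$, in a fixed order, that has $N_{\hat\omega}\ge1$ and explains $S'$. It then runs the ideal attack for $\hat\omega$. If either step is undefined, it returns the clean input.

**Decoding is reliable.** Fix $S'$ with $\Pr[S'\mid\xi]>0$. By (10),
$$\sum_{\hat\omega\text{ explains }S'}\mathbb EN_{\hat\omega}\le\delta\sum_{\hat\omega}\frac{\mu(\hat\omega)D^m_{\hat\omega}(S')}{\Pr[S'\mid\xi]}=\delta.$$
Let $\mathrm{fail}=\sum_\omega\mu'(\omega)\Pr_{S'\sim D_\omega^m}[\hat\omega\ne\omega]$, counting an undefined $\hat\omega$ as a failure. A failure requires that $\omega$ does not explain $S'$, or that another selected tuple does. The other Poisson variables are independent of $N_\omega$. So the last display and (11) give $\mathbb E\,\mathrm{fail}\le4\delta$, where the expectation includes $\Xi$.

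**The target's observations are preserved.** Define
$$p(o)=\sum_{\omega:\,(\omega,o)\text{ typical}}\mu(\omega)\Pr[o\mid\xi,\omega],$$
and define $p'$ in the same way with $\mu'$ in place of $\mu$. Given $\xi$, the mean of $p'$ is $p$. By (8),
$$\operatorname{Var}p'(o)=\sum_{\omega:\,(\omega,o)\text{ typical}}\mu(\omega)e^{-t(\omega)}\Pr[o\mid\xi,\omega]^2\le\delta^2R(o)p(o).$$
The Cauchy–Schwarz inequality then gives $\mathbb E\|p'-p\|_1\le\delta$.

**Conclusion.** Let $\rho(p)=\min_g\sum_op(o)\mathbf 1[g(S,c(z,z'))\ne y]$. The rule in (9) may depend on $\Xi$, so $\mathbb E\rho(p)\ge W(M)-6\delta$.

Let $\mathrm{Err}$ be the minimum, over all learners, of the $\mu'$-weighted error on the tasks $D_\omega$ under the real attack. The real and ideal attacks agree whenever decoding is correct. Therefore
$$\mathrm{Err}\ge\rho(p)-\|p'-p\|_1-\mathrm{fail}.$$
It follows that $\mathbb E\,\mathrm{Err}\ge W(M)-11\delta=W(M)-\varepsilon>0$, while $\mathbb E\|\mu'\|_1\le1$. Hence some realization with $\mu'\ne0$ satisfies $\mathrm{Err}\ge(W(M)-\varepsilon)\|\mu'\|_1$. Take its real attack, and let $\Pi$ be the law of $D_\omega$ under $\mu'/\|\mu'\|_1$. ∎

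## C Proof of Corollary 4.2

Condition on $(S',z)$. The target and the surrogates are then independent and identically distributed. Let $\bar L(u)$ be their common error probability at $u$, and let $\hat u$ maximize $L_E$. Hoeffding's lemma gives
$$\mathbb E\max_u\big(L_E(u)-\bar L(u)\big)\le\sqrt{\frac{b\ln2}{2N}}\le\varepsilon.$$
Hence $\mathbb E\bar L(\hat u)\ge\mathbb E\max_uL_E(u)-\varepsilon\ge\max_u\bar L(u)-\varepsilon$. The last maximum is at least the conditional success probability of the attack in Theorem 4.1. Averaging over $(S',z)$ completes the proof. ∎

## D Proof of Theorem 4.3

### D.1 Construction

Let $Q=2^k\in[n^{1.05},2n^{1.05})$ and $\Delta=\lceil n^{0.2}\rceil$. Call the elements of $\mathbb F_2^k$ *sites*. Choose distinct nonzero $a_1,\dots,a_\Delta\in\mathbb F_2^k$, and join each site $i$ to the sites $i+a_t$.

We require every nontrivial eigenvalue $\sum_t(-1)^{\langle\chi,a_t\rangle}$ of the adjacency matrix $\Gamma$ to have absolute value at most $\beta=\sqrt{2\Delta\ln(4Q)}$. By Hoeffding's inequality, independent uniform choices achieve this with probability at least $1/2$, as in Alon & Roichman (1994). They are distinct and nonzero with probability $1-o(1)$.

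Let $\mathcal X=\{-2,\dots,2\}^{k+2\Delta}$, with $\ell_\infty$ perturbations of radius $1$. For a bit vector $v$, write $[v]=2(-1)^v$ coordinatewise. A triple $(i,y,v)\in\mathbb F_2^k\times\mathbb F_2\times\mathbb F_2^\Delta$ denotes the example with label $y$ and input
$$([i],[v],0)\ \text{ if }y=0,\qquad([i],0,[v])\ \text{ if }y=1.$$

A *configuration* contains one example $(i,y_i,v_i)$ at each site, subject to
$$v_i[t]+v_{i+a_t}[t]=y_i\,y_{i+a_t}\qquad\text{in }\mathbb F_2\text{, for all }i,t.\tag{12}$$
This is the correlation of Popescu & Rohrlich (1994), placed on each edge. Examples at different sites never conflict. Let $\mathcal K$ consist of all subsets of configurations.

### D.2 Above the Threshold

Choose a uniformly random configuration, and let the task be uniform on it. Flip $y_i$, and add $y_{i+a_t}$ to $v_i[t]$ for each $t$. This is an involution on configurations that changes only the example at site $i$.

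The old and new examples share the perturbed input $([i],[v^0]/2,[v^1]/2)$, where $v^y$ is the vector of the one with label $y$. If site $i$ is absent from the training set, any learner errs on this input with probability $1/2$. Thus
$$W(M)\ge\tfrac12(1-1/Q)^M,$$
which tends to $1/2$ for $M=o(n^{1.05})$. Since $b=O(n^{0.2})$, Theorem 4.1 applies with any fixed $\varepsilon\le\eta$ and $M=O_\varepsilon(n\ln^2n)$. Letting $\varepsilon\to0$ gives $T(n,\lceil(1+\eta)n\rceil)\to1/2$.

### D.3 Below the Threshold

Fix an attack with $m=\lfloor(1-\eta)n\rfloor$ samples. We construct a learner whose error is $o(1)$, uniformly over attacks and tasks.

**Every perturbation contains guesses.** A perturbation preserves the sign of each nonzero coordinate. From a perturbation of $(i,y,v)$, read negative coordinates as $1$ and all others as $0$. This recovers the site $i$ and two vectors $v^0,v^1$ with $v^y=v$. Regard $g_t=v^0[t]+v^1[t]$ as a guess for the label at site $i+a_t$.

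The learner can recover $y$ with certainty in two situations.

- The training set contains site $i$.
- The training set contains $(j,y_j,v_j)$ with $j=i+a_t$ and $y_j\ne g_t$. Then exactly one $y'\in\mathbb F_2$ satisfies $v^{y'}[t]+v_j[t]=y'y_j$, and by (12) it is $y$.

Otherwise, the learner uses the following fallback labeling of the sites.

**The fallback.** Split the training set into a first block of size $m$, a second block of size $h=\lceil n^{0.9}\rceil$, and a holdout set. For large $n$, the holdout set has size at least $\eta n/2$.

An *instance* of the attack is a choice of its random seed and its $m$ input samples. Draw $n$ independent seeds. Pair each seed with every sequence that differs from the first block in at most $n^{0.6}$ positions.

For each resulting instance and each sub-collection of the second block, form a candidate labeling as follows. Run the instance on the examples in the sub-collection, and label their neighbors by the resulting guesses. Resolve disagreements by a fixed rule, and label uncovered sites $0$. Finally, give every site in the first block its observed label.

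The logarithm of the number of candidates is $O(n^{0.6}(b+\ln n)+h)=O(n^{0.9})$. Select a candidate with least holdout error. By Hoeffding's inequality, its expected error exceeds that of the best candidate by $o(1)$.

**Analysis.** Fix a task with site probabilities $p_i$ and a constant $\delta\in(0,1)$. Put $\lambda=\ln(1/\delta)$. For an instance and a site $i$ in the support, let $e_i$ be the total probability of the neighbors that the instance guesses wrongly when it attacks $i$. Call $i$ *good* if $p_i+e_i\le\lambda/n$. Call the instance *useful* if its good sites have total probability at least $\delta$.

*Case 1: a random instance is useful with probability less than $\delta$.* The test site is then good for the attacker's instance with probability at most $2\delta$. If it is not good, the learner reaches its fallback with probability at most $(1-\lambda/n)^n\le\delta$. The total error is at most $3\delta$.

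*Case 2: a random instance is useful with probability at least $\delta$.* With probability at least $\delta/2$ over the seed, the useful sample sequences have product measure at least $\delta/2$. One of the learner's $n$ seeds has this property with probability $1-o(1)$.

By McDiarmid's inequality, the Hamming distance from the first block to a set of measure at least $\delta/2$ exceeds $n^{0.6}$ with probability $o(1)$. So with probability $1-o(1)$, the learner's list contains a useful instance. Fix one, depending only on the seeds and the first block.

Let $\phi_i=p_i$ on its good sites and $\phi_i=0$ elsewhere, and put $\sigma=\sum_i\phi_i\ge\delta$. Then $\|\phi\|_2^2\le\lambda\sigma/n$, and the eigenvalue bound gives
$$\Big\|\Gamma\phi-\frac{\Delta\sigma}Q\mathbf 1\Big\|_2^2\le\frac{\beta^2\lambda\sigma}n .$$
Call a site $j$ *isolated* if $(\Gamma\phi)_j<\Delta\sigma/(2Q)$. The number of isolated sites is at most
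$$\frac{4\beta^2\lambda Q^2}{n\Delta^2\sigma}=O_\delta(n^{0.9}\ln n).$$

Consider the candidate that uses this instance and exactly the good examples of the second block. Its errors have four possible sources.

- Wrongly guessed sites have total probability at most $h\lambda/n=o(1)$.
- Each non-isolated site is left uncovered with probability at most $e^{-h\Delta\delta/(2Q)}=o(1)$.
- Isolated sites with $p_j\le n^{-0.95}$ have total probability $o(1)$.
- Sites with $p_j>n^{-0.95}$ all occur in the first block, except with probability $o(1)$.

This candidate therefore has expected error $o(1)$, and so does the learner.

In both cases the error is at most $3\delta+o(1)$. Since $\delta$ is arbitrary, $T(n,m)\to0$. ∎

## E Proof of Theorem 4.4

### E.1 The Inequality

Take $\omega$ from Lemma A.1, and let the task return $Z_I$ for a uniform index $I\in\{0,\dots,M\}$. Attack with $c(Z_I,Z_I')$. Given $\omega$ and the test example, this point is independent of the target. Its success probability is therefore at most $\mathbb E\max_uL_P(u)$.

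With probability at least $2W(M)(M/(M+1))^n$, the twins conflict and $I$ is not a training index. On this event, exchanging the twins preserves the learner's observations and flips the label. Every learner therefore errs on half of this event.

### E.2 Optimality

Let $r=M+1$, and equip $\mathbb F_q^{2r}$ with a nondegenerate alternating form. The clean inputs are the pairs $(v,y)$ with $v\ne0$, and the label of $(v,y)$ is $y$. Whenever $\langle v,v'\rangle\ne0$, create a new input and add it to the perturbation sets of $(v,0)$ and $(v',1)$. Let $\mathcal K$ contain the sets of clean examples whose vectors are pairwise orthogonal. Any such set of vectors spans a space of dimension at most $r$.

**The white-box error is large.** Choose a uniformly random $r$-dimensional subspace on which the form vanishes. Let $v$ be a uniform nonzero vector in it, and let $y$ be an independent uniform label.

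Condition on $M$ training examples, whose vectors span a subspace $F$. A new vector lies in $F$ with probability at most $1/q$. Otherwise, by Witt's extension theorem, it is uniform on $F^\perp\setminus F$.

For $v\in F^\perp\setminus F$, the functional $\langle v,\cdot\rangle$ vanishes on $F$ but not on all of $F^\perp$. It therefore vanishes on at most a $1/q$ fraction of $F^\perp\setminus F$. So two independent draws $v,v'$ from the conditional law of a new vector are nonorthogonal with probability at least $1-3/q$. In that case no classifier is robustly correct on both $(v,0)$ and $(v',1)$. Hence $W(M)\ge\frac12(1-3/q)$, and we take $q$ large.

**The transfer error is small.** On a clean input, the learner reads off the label. On the input shared by two examples, it rejects an example if its vector is nonorthogonal to some training vector, and outputs the other label. If it rejects neither, it flips a fair coin. The true example is never rejected.

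For $z=(v,y)$ in the support of a task $D$, define
$$g(z)=\min_{\varphi:\,\varphi(v)\ne0}D\{\varphi\ne0\},$$
where $\varphi$ ranges over linear functionals. Then $\max_uL_P(u)\le\frac12(1-g(z))^n$.

We claim that $\sum_zD(z)/g(z)\le r$, an analogue of a cut inequality of Benczúr & Karger (1996). We bound the sum by the dimension of the span of the support, by induction over finite measures. Choose $\varphi$ for which $D\{\varphi\ne0\}$ is positive and minimal. Every point of this set has $g=D\{\varphi\ne0\}$, so together these points contribute exactly $1$. Deleting them lowers the dimension and can only decrease $g$ at the remaining points. The claim follows.

Finally, let $\Psi(s)=(1-1/s)^n$ for $s\ge1$. This function is increasing, convex up to $(n+1)/2$, and concave afterwards. Since $r\ge n+1$, its tangent at $r$ lies above the concave part. At $s=1$, the tangent has value $\Psi(r)(1-n/r)\ge0=\Psi(1)$, so it also lies above the convex part. Together with the claim, this gives
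$$T(n,\infty)\le\tfrac12\max_D\,\mathbb E\,\Psi\big(1/g(z)\big)\le\tfrac12\Psi(r)=\tfrac12\Big(\frac M{M+1}\Big)^n.\qquad∎$$
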